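\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\smin}{\sigma_{\min}}
\renewcommand{\hat}{\widehat}

\title{\sc Non-Gaussian Component Analysis\\ beyond the Root-$N$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sparse non-Gaussian component analysis \cite{DJSS} recovers the $m$-dimensional non-Gaussian subspace of a distribution in $\R^d$ at the root-$N$ rate. Later work improved the dependence on $d$ and kept this rate. We prove an error bound which does not involve the gradients of the test functions, so that these can be sharpened as the estimate improves. Suppose that the signal density jumps across unknown hypersurfaces of smoothness $s$ and is blurred at a scale $\tau\ge0$. For fixed $m\ge2$, we estimate the projector with squared error of order
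\[
\frac dN\Bigl(\frac dN+N^{-s/(s+m-1)}+\tau\Bigr),
\]
and we show that this order is minimax for all $N\ge d$. From an initial estimate of constant accuracy the procedure runs in polynomial time.

\medskip\noindent
{\em Keywords:} dimension reduction, non-Gaussian subspace, structural adaptation, minimax rate, boundary fragments

\smallskip\noindent
{\em Mathematics Subject Classification:} 62G05, 62H25, 62C20
\end{abstract}

\section{Introduction}

Inference from high-dimensional data usually needs an assumption that confines the useful information to a few directions. In {\em non-Gaussian component analysis} (NGCA), due to Blanchard et al.\ \cite{BKSSM}, these directions form an $m$-dimensional subspace $\cI\subset\R^d$, and the rest of the distribution is Gaussian noise. The signal law and the noise covariance are both unknown. One has to estimate the orthogonal projector $\Pi^*$ on $\cI$ from $N$ observations.

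The sparse NGCA method of Diederichs, Juditsky, Spokoiny and Sch\"utte \cite{DJSS} turns smooth test functions into vectors near $\cI$ and fits a subspace to them. Theorems 2 and 3 of that paper together bound $\|\hat\Pi-\Pi^*\|_F^2$ by a quantity of order $d^{7/2}/(\lambda^*N)$, where $\lambda^*$ measures how well the vectors span $\cI$. With a semidefinite relaxation, Diederichs, Juditsky, Nemirovski and Spokoiny \cite{DJNS} obtained the bound $C(f)\mu^*\min(d,\log L)/N$ for $L$ test functions. Here $\mu^*$ takes the place of $1/\lambda^*$. The factor $C(f)$ contains $\sup\|\nabla f\|^2$, and their identifiability assumption forces $\mu^*\sup\|\nabla f\|^2\ge m$. So no choice of test functions brings this bound below order $1/N$. The root-$N$ rate is also obtained in \cite{SNS}. The papers \cite{TV,GS} establish polynomial time and sample complexity under moment conditions. For $m=1$ and discrete or nearly discrete signals, lattice methods apply \cite{DK}.

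We show that the root-$N$ rate is not optimal when the signal density has sharp edges, as it does in two of the five test models of \cite{DJSS}, and we find the optimal rate.
\begin{itemize}
\item Theorem~\ref{vec} replaces Theorem 2 of \cite{DJSS}. It bounds the distance of the estimated vectors from $\cI$ by a multiple of $\sqrt{d/N}$, with no assumption on the signal density or on derivatives of the test function.
\item Theorem~\ref{rec} replaces Theorem 3 of \cite{DJSS}. It gives a squared error of order $md/(\lambda N)$, in which the signal strength $\lambda$ may now grow as a power of $N$.
\item Theorem~\ref{minimax} gives matching upper and lower bounds over a nonparametric class of signals with edges. The signal coordinates may be dependent and need not have moments.
\end{itemize}

Rates faster than root-$N$ are familiar from problems with irregular scalar distributions. See \cite{CV,WG,CS} for adaptive location estimation and regression, and \cite{Amari} for superefficiency in source separation. For $m\ge2$ there is a further obstacle: the edge is an unknown surface, which can be located only at the rate $w_N=N^{-s/(s+m-1)}$ \cite{KTs}. For fixed $d$ and without blur, we find that $\cI$ can be estimated at the faster rate $\sqrt{w_N/N}$, and no better. The same exponent is known for integral functionals of a boundary \cite{KTs,RS}.

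Several ingredients are borrowed. The basic vector is that of \cite{BKSSM}, and iterating it is the idea of FastICA \cite{Hyv}. Shrinking a bandwidth as the estimate improves is the structural adaptation of \cite{HJPS}. Artificial Gaussian smoothing is used for location estimation in \cite{GLPV}. The independence behind Theorem~\ref{vec} is the one used in data fission \cite{LDWR}.

Section~\ref{sec:ngca} states the model and the results. Section~\ref{sec:alg} specifies the procedure, and Section~\ref{sec:ex} treats the two test models. All proofs are in the appendix.

\section{Non-Gaussian Component Analysis}\label{sec:ngca}

\subsection{The setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the least singular value. The observations $X_1,\dots,X_N$ are independent copies of a vector $X\in\R^d$ with density
\begin{equation}\label{model}
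\rho(x)=\phi_{0,\Sigma}(x)\,q(Tx).
\end{equation}
Here $\phi_{0,\Sigma}$ is the $\cN(0,\Sigma)$ density and $T\in\R^{m\times d}$ has known rank $m<d$. The target space $\cI$ is the row space of $T$. Unlike \cite{DJSS}, we do not require $q$ to be smooth.

Put $d'=d-m$ and choose $S\in\R^{d'\times d}$ with $S\Sigma S^\T=I$ and $S\Sigma T^\T=0$. Let $J$ be the matrix with row blocks $T$ and $S$. Then
\begin{equation}\label{split}
JX=(Z,G),\qquad G\sim\cN(0,I_{d'})\ \text{ independent of the signal } Z=TX.
\end{equation}
Conversely, \eqref{split} with $J$ invertible and $Z$ absolutely continuous implies \eqref{model}.

For a matrix $W$ with $d$ rows, write $W=T^\T A^\T+S^\T B^\T$, so that $W^\T X=AZ+BG$. The seminorm
\[
|W|_*=\|B\|
\]
measures the noise left in $W^\T X$. It vanishes exactly when the columns of $W$ lie in $\cI$. Call $W\in\R^{d\times m}$ a {\em frame} if $W^\T W=I$. For a frame, $\|WW^\T-\Pi^*\|_F^2=2\|(I-\Pi^*)W\|_F^2$, and hence
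\begin{equation}\label{conv}
\|WW^\T-\Pi^*\|_F^2\le 2m\|S\|^2|W|_*^2,\qquad
|W|_*\le\|J^{-1}\|\,\|(I-\Pi^*)W\|.
\end{equation}

\subsection{Estimation of the target subspace}

{\bf Estimation of elements of $\cI$.}
Fix a frame $W$, a bandwidth $h>0$ and a Borel function $f:\R^m\to\R^m$. For a batch of $n$ observations, generate independent $\xi_i\sim\cN(0,I_m)$ and put $Y_i=W^\T X_i+h\xi_i$. With $\E_n$ denoting the batch average, define
\[
\hat\eta(f)=h^{-1}\E_n[\xi f(Y)^\T],\qquad
\hat\gamma(f)=\E_n[Xf(Y)^\T],\qquad
\hat\Gamma=\E_n[XX^\T],
\]
\begin{equation}\label{beta}
\hat\beta(f)=W\hat\eta(f)-\hat\Gamma^{-1}\hat\gamma(f)\in\R^{d\times m}.
\end{equation}
The mean $\eta(f)=\E\hat\eta(f)$ is the expected gradient of $f$ after Gaussian smoothing. Let $\|f\|_n^2=\|\E_n[f(Y)f(Y)^\T]\|$.

\begin{theorem}\label{vec}
Let $x>0$ and suppose that $\delta_n=(\sqrt{2d}+\sqrt{2x})/\sqrt n\le1/2$. Under \eqref{model}, with probability at least $1-4e^{-x}$,
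\[
|\hat\beta(f)|_*\le\bigl(5+|W|_*/h\bigr)\,\delta_n\,\|f\|_n .
\]
\end{theorem}

Once $|W|_*\le h$, a test function may vary on the scale $h$ at no cost in the error. Such a function can make $\hat\beta(f)$ long, and its direction is then accurate.

\medskip\noindent
{\bf Recovering the target subspace.}
Fix $M\ge1$. We assume the nondegeneracy condition
\begin{equation}\label{sb}
\P(|v^\T X|\ge1/M)\ge1/M\qquad\text{for all unit vectors } v.
\end{equation}
A finite dictionary $\cF$ of functions $\R^m\to\R^m$ is {\em $(h,\lambda)$-informative} if, for every frame $W$ with $|W|_*\le h$,
\begin{itemize}
\item[(F1)] each $f\in\cF$ satisfies $\sup\|f\|\le M/(h\sqrt\lambda)$, and $\E\bigl(v^\T f(W^\T X+y)\bigr)^2\le1$ for all $y\in\R^m$ and all unit $v$;
\item[(F2)] some $f\in\cF$ satisfies $\smin(\eta(f))^2\ge\lambda$.
\end{itemize}
These conditions play the roles of the variance and eigenvalue conditions of \cite{DJSS}. Gradients are not bounded, and $\lambda$ can be of order up to $h^{-2}$.

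One {\em step} from $(W,h)$ uses two fresh batches of size $n$. On the first, select $\hat f\in\cF$ which maximizes $\smin(\hat\eta(f))$, at least up to a factor $M$. On the second, compute $\hat\beta(\hat f)$ and return a frame spanning its columns. Given $W_0$ and $h_0$, we perform steps $k=0,\dots,K$. Step $k$ uses the bandwidth $h_k=2^{-k}h_0$, a dictionary $\cF_k$ and a batch size $n_k$, and turns $W_k$ into $W_{k+1}$. The estimate is $\hat\Pi=W_{K+1}W_{K+1}^\T$.

\begin{theorem}\label{rec}
Assume \eqref{model} and \eqref{sb}, and let $W_0$ be a fixed frame with $|W_0|_*\le h_0$. There is a constant $C$, depending only on $M$, with the following property. Suppose that for each $k\le K$ the dictionary $\cF_k$ is $(h_k,\lambda_k)$-informative, $x_k\ge1$, and
\begin{equation}\label{size}
\lambda_k\ge C,\qquad n_k\ge C\,\frac{d+\log|\cF_k|+x_k}{h_k^2\lambda_k}.
\end{equation}
Then, with probability at least $1-8\sum_ke^{-x_k}$,
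\[
\|\hat\Pi-\Pi^*\|_F^2\le C\,\frac{m(d+x_K)}{n_K\lambda_K}.
\]
\end{theorem}

The size of the dictionaries limits how far the iteration can go. It does not enter the final error.

\medskip\noindent
{\bf Signals with edges.}
Let $s>1$ and $\tau\ge0$. The class $\cP=\cP(s,M,\tau)$ consists of the laws \eqref{split} with $\|J\|,\|J^{-1}\|\le M$ and $Z=Z^\circ+\tau\zeta$. Here $\zeta\sim\cN(0,I_m)$ is independent of $Z^\circ$, and $Z^\circ$ has a density $p\le M$ with the following two properties.
\begin{itemize}
\item[(E1)] For $j=1,\dots,m$ there are a point $z_j$ with $\|z_j\|\le M$, an orthogonal matrix $O_j$, and a function $b_j$ on $\R^{m-1}$ with $b_j(0)=0$ and H\"older norm $\|b_j\|_{C^s}\le M$. On the ball $\|z-z_j\|\le1/M$, in the coordinates $z=z_j+O_j(t,r)$ with $t\in\R^{m-1}$ and $r\in\R$,
\[
p=p_j^+\ \text{ where } r>b_j(t),\qquad p=p_j^-\ \text{ where } r<b_j(t).
\]
The functions $p_j^\pm$ are $M$-Lipschitz on this ball, and the jump $\Delta_j=p_j^+(z_j)-p_j^-(z_j)$ satisfies $|\Delta_j|\ge1/M$.
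\item[(E2)] The normals $\nu_j=O_j(-\nabla b_j(0),1)$ satisfy $\smin(\nu_1,\dots,\nu_m)\ge1/M$.
\end{itemize}
Outside these $m$ balls, $p$ is only required to be bounded. If $\tau>0$, then $q$ is smooth, as assumed in \cite{DJSS}. Put
\[
w_N=N^{-s/(s+m-1)},\qquad \psi_N=\frac dN\Bigl(\frac dN+w_N+\tau\Bigr).
\]

\begin{theorem}\label{minimax}
Let $m\ge2$, $s>1$, and let $M$ exceed a constant depending on $m$ and $s$. There are $h_0,c>0$, depending only on $m,s,M$, such that the following holds for all $N\ge d>m$ and $0\le\tau\le h_0/2$.

1. For each $\varepsilon\in(0,1)$ there is $C=C(m,s,M,\varepsilon)$ such that the estimator of Section~\ref{sec:alg} satisfies
\[
\sup_{\cP}\ \P\bigl(\|\hat\Pi-\Pi^*\|_F^2>C\psi_N\bigr)\le\varepsilon .
\]
Given an initial frame with $|W_0|_*\le h_0$, it needs a number of arithmetic operations polynomial in $N$ and $d$, for fixed $m$ and $s$.

2. Every estimator $\widetilde\Pi$ satisfies
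\[
\sup_{\cP}\ \P\bigl(\|\widetilde\Pi-\Pi^*\|_F^2\ge c\,\psi_N\bigr)\ge1/7 .
\]
This remains true if $\cP$ is restricted to laws with $\E X=0$.

3. Suppose that the $b_j$ lie in a known family which has an $h$-net of size $h^{-O(1)}$ in the uniform norm for each $h\le1/2$. Then part 1 holds, also for $m=1$, with $w_N$ replaced by $N^{-1}\log N$ and with $C$ depending on the family as well.
\end{theorem}

The optimal squared error is thus smaller than the order $d/N$ by the factor $d/N+w_N+\tau$. The three terms come from the unknown subspace, the unknown edge and the blur. For $\tau=0$ the rate changes at $d=N^{(m-1)/(s+m-1)}$, and above this dimension it is $(d/N)^2$.

\section{Algorithms}\label{sec:alg}

We now specify the estimator of Theorem~\ref{minimax}. In this section and in the proof of that theorem, constants never depend on $d$, $N$, $\tau$ or the running bandwidth $h$. The small constants $\delta,c_0,h_0$ are fixed in the appendix.

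\subsection{The test functions}

We use the net of Kolmogorov and Tikhomirov \cite{KTi} for a H\"older ball. Cut $[-\delta,\delta]^{m-1}$ into $\ell^{m-1}$ equal cubes, listed so that consecutive cubes are adjacent. To each cube assign a polynomial of degree less than $s$, expanded at the centre of the cube. Its coefficients of degree $i$ must be integer multiples of $\ell^{i-s}$, bounded by $M+1$.

If $\|b\|_{C^s}\le M$, each rounded Taylor polynomial of $b$ is within $C_0\ell^{-s}$ of $b$ on its own and the adjacent cubes, where $C_0=C_0(m,s,M)$. Take $\ell=\lceil(C_0/(\delta h))^{1/s}\rceil$. Let $\cB_h$ be the set of piecewise polynomials whose consecutive pieces differ by at most $2C_0\ell^{-s}$ on the later cube. It approximates every such $b$ within $\delta h$. Each piece has a bounded number of possible successors, so $\log|\cB_h|\le Ch^{-(m-1)/s}$. For part 3 of the theorem, take for $\cB_h$ a $\delta h$-net of the given family.

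Let $\Phi(y)=Fy+e$ range over the affine maps of $\R^m$ with entries in $\delta h\mathbb Z$ and $\|F\|,\|F^{-1}\|,\|e\|\le3M$. An {\em atom} is a scaled indicator of a thin curved slab:
\[
g(y)=c_0h^{-1/2}\,\mathbf 1\{\|t\|_\infty\le\delta,\ |r-b(t)|\le\delta h\},\qquad (t,r)=\Phi(y),\quad b\in\cB_h .
\]
The dictionary $\cF(h)$ consists of all $m$-tuples of atoms. Hence
\begin{equation}\label{entropy}
\log|\cF(h)|\le Ch^{-(m-1)/s},\qquad\text{and in part 3,}\quad \log|\cF(h)|\le C\log(1/h).
\end{equation}

\subsection{Selecting a test function}\label{sec:select}

The dictionary is exponentially large, but it need not be listed. For fixed $u\in\R^m$ and $\Phi$, the quantity $u^\T\hat\eta(g)$ is a sum over the cubes, and each term depends on one polynomial. The constraints link only consecutive cubes. Dynamic programming, repeated for each $\Phi$, therefore maximizes $u^\T\hat\eta(g)$ over all atoms in time polynomial in $n$ and $1/h$.

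Given such a linear optimization oracle for a compact set spanning $\R^m$, the algorithm of Awerbuch and Kleinberg \cite{AK} finds, in polynomially many calls, $m$ elements such that every element is a linear combination of them with coefficients in $[-2,2]$. Apply it to the vectors $\hat\eta(g)$, and let $\hat f$ be the resulting tuple. For each $f\in\cF(h)$ we have $\hat\eta(f)=\hat\eta(\hat f)H$ with $\|H\|\le2m$. So $\hat f$ maximizes $\smin(\hat\eta(f))$ up to the factor $2m$. If the vectors do not span $\R^m$, any tuple is a maximizer. In part 3 the dictionary can simply be listed.

\subsection{Initialization}\label{sec:init}

Half of the sample is used to find $W_0$. By \eqref{conv}, any projector within $h_0/M$ of $\Pi^*$ provides a suitable frame. The estimators of \cite{DJSS,DJNS} can be used whenever their guarantees reach this constant accuracy, and the whole procedure then runs in polynomial time.

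The following search needs no further hypothesis, but takes time exponential in $d$. Let $\mathcal W$ be an $h_0/M$-net of the frames in operator norm, with $|\mathcal W|\le(3M/h_0)^{md}$. With bandwidth $h_0$, maximize $\smin(\hat\beta(f))$ over $W\in\mathcal W$ and $f\in\cF(h_0)$. Let $W_0$ span the columns of the maximizing matrix.

\subsection{Structural adaptation and stopping}\label{sec:stop}

For a large constant $C_1$, let $K\ge0$ be the largest integer with
\begin{equation}\label{stop}
h_K\ge\tau+C_1(d/N+w_N).
\end{equation}
Run steps $k=0,\dots,K$ with $\cF_k=\cF(h_k)$ and $n_k=\lfloor N/(8(K-k+1)^2)\rfloor$. They use $2\sum_kn_k\le N/2$ observations. If $C_1(d/N+w_N)>h_0/2$, return an arbitrary projector of rank $m$ instead.

\section{Examples}\label{sec:ex}

In test model (C) of \cite{DJSS}, the signal is uniform on the unit disc. Conditions (E1) and (E2) hold at $(1,0)$ and $(0,1)$, with circular edges. In model (D), the first coordinate $z^{(1)}$ is Laplace distributed. The second is uniform on $[0,1]$ if $|z^{(1)}|\le\log2$, and on $[-1,0]$ otherwise. The conditions hold at $(0,1)$ and $(\log2,1/2)$, with straight edges. For both models, under any unknown well-conditioned linear mixing, part 3 of Theorem~\ref{minimax} gives
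\[
\|\hat\Pi-\Pi^*\|_F^2=O_\P\Bigl(\frac{d(d+\log N)}{N^2}\Bigr).
\]
If the disc is replaced by an unknown bounded planar region with $C^2$ boundary, the rate is $d^2N^{-2}+dN^{-5/3}$. In all three cases the bounds of \cite{DJSS,DJNS} decrease only as $N^{-1}$.

\section{Conclusion}

Adding noise at the scale of the current error removes the gradient of the test function from the NGCA error bound. Structural adaptation then passes the root-$N$ rate and attains the minimax rate for signals with edges. For a blur of constant width the order $d/N$ cannot be improved. The procedure uses $m,s,M$ and $\tau$, and the constants of Theorem~\ref{minimax} depend on $m$. We do not reduce the computational cost of finding the initial frame.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{vec}}

We use the following fact \cite[Theorem II.13]{DS}. The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ are at most $\sqrt a+\sqrt b+\sqrt{2x}$ and at least $\sqrt a-\sqrt b-\sqrt{2x}$. Each bound fails with probability at most $e^{-x}$. Note that $\sqrt m+\sqrt{d'}+\sqrt{2x}\le\sqrt n\,\delta_n$.

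Write $Y_i=AZ_i+BG_i+h\xi_i$ and put $R_i=h^{-1}B^\T\xi_i-G_i$. The pair $(R_i,BG_i+h\xi_i)$ is jointly Gaussian and independent of $Z_i$, and its cross-covariance is $B^\T-B^\T=0$. Hence $R_i$ is independent of $Y_i$. Its covariance is $I+h^{-2}B^\T B$.

Let $\bZ,\bG,\bR,\bF$ have rows $Z_i^\T,G_i^\T,R_i^\T,f(Y_i)^\T$. Then $\|\bF\|=\sqrt n\|f\|_n$, and $\bZ$ has rank $m$ almost surely. Let $Q$ be the projector in $\R^n$ on the orthogonal complement of the columns of $\bZ$.

The matrix $J^{-\T}\hat\Gamma^{-1}\hat\gamma(f)$ consists of the least squares coefficients of $\bF$ on $(\bZ,\bG)$. Its last $d'$ rows are therefore $(\bG^\T Q\bG)^{-1}\bG^\T Q\bF$. The last $d'$ rows of $J^{-\T}W\hat\eta(f)$ are $B^\T\hat\eta(f)=n^{-1}(\bR+\bG)^\T\bF$. Thus $|\hat\beta(f)|_*$ is the norm of
\[
n^{-1}\bR^\T\bF+n^{-1}\bG^\T(I-Q)\bF+\bigl[n^{-1}I-(\bG^\T Q\bG)^{-1}\bigr]\bG^\T Q\,\bF .
\]

Given the $Y_i$, the matrix $\bF$ is fixed and has rank at most $m$, while $\bR$ keeps its Gaussian law. So the first term has norm at most $(1+\|B\|/h)\delta_n\|f\|_n$, except with probability $e^{-x}$.

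Given $\bZ$, the matrices $(I-Q)\bG$ and $Q\bG$ are isometric images of standard Gaussian matrices of sizes $m\times d'$ and $(n-m)\times d'$. Except with probability $3e^{-x}$, we have $\|(I-Q)\bG\|\le\sqrt n\,\delta_n$, and every singular value of $Q\bG$ has the form $\sqrt n\,a$ with $|a-1|\le\delta_n$. The second term is then at most $\delta_n\|f\|_n$. The matrix multiplying $\bF$ in the third term has singular values $n^{-1/2}|a-a^{-1}|\le3n^{-1/2}\delta_n$, so this term is at most $3\delta_n\|f\|_n$. These two estimates use only operator norms, so the dependence of $\bF$ on $\bG$ does not affect them. Adding the three bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{rec}}

Consider one step, omit its index, and condition on the past. Suppose that $|W|_*\le h$. By (F1), (F2) and the Cauchy--Schwarz inequality, $h^2\lambda\le1$. So \eqref{size} gives $n\ge C(d+x)$, and in particular $\delta_n\le1/2$. Put $\bar f=M/(h\sqrt\lambda)$. We need three estimates, valid when $C$ is large enough.

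(a) For unit $u,v$ and $f\in\cF$, let $U=(u^\T\xi)(v^\T f(Y))$. Conditioning on $\xi$ and using (F1), we get
\[
\E|U|^j\le\bar f^{\,j-2}\,\E|u^\T\xi|^j\le\tfrac12\,j!\,\bar f^{\,j-2},\qquad j\ge2 .
\]
By Bernstein's inequality, $|\E_nU-\E U|\le\sqrt{2y/n}+\bar fy/n$ except with probability $2e^{-y}$. Let $u,v$ range over a $1/4$-net of the sphere with at most $9^m$ points, and take $y=x+\log(2\cdot81^m|\cF|)$. On each of the two batches, except with probability $e^{-x}$,
\[
\max_{f\in\cF}\|\hat\eta(f)-\eta(f)\|\le\frac2h\Bigl(\sqrt{\frac{2y}n}+\frac{\bar fy}n\Bigr)\le\frac{\sqrt\lambda}{8M}.
\]
The last inequality follows from \eqref{size}.

(b) For fixed $f$ and unit $v$, the variable $(v^\T f(Y))^2$ lies in $[0,\bar f^2]$ and has mean at most $1$. Its batch average exceeds $2$ with probability at most $\exp(-n/(3\bar f^2))$. Since $\hat f$ is independent of the second batch, the same net shows that $\|\hat f\|_n\le2$ on that batch, except with probability $e^{-x}$.

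(c) We use the small-ball argument of \cite{KM}. The sets $\{z\in\R^d:|v^\T z|\ge1/M\}$ form a class of VC dimension $O(d)$. Except with probability $e^{-x}$, their frequencies are uniformly within $O(\sqrt{(d+x)/n})\le1/(2M)$ of their probabilities. By \eqref{sb}, this gives $\|\hat\Gamma^{-1}\|\le2M^3$.

By (F2), (a) and the selection rule, $\smin(\hat\eta(\hat f))\ge7\sqrt\lambda/(8M)$ on the first batch. Two more uses of (a) give $\smin(\hat\eta(\hat f))\ge5\sqrt\lambda/(8M)$ on the second. By (b) and (c),
\[
\|\hat\Gamma^{-1}\hat\gamma(\hat f)\|\le\|\hat\Gamma^{-1}\|^{1/2}\|\hat f\|_n\le2\sqrt{2M^3}\le\frac{\sqrt\lambda}{8M}
\]
once $\lambda\ge512M^5$. Therefore
\begin{equation}\label{long}
\smin(\hat\beta(\hat f))\ge\sqrt\lambda/(2M).
\end{equation}
Apply Theorem~\ref{vec} on the second batch. The new frame $W^+$ satisfies
\[
|W^+|_*\le\frac{|\hat\beta(\hat f)|_*}{\smin(\hat\beta(\hat f))}\le\frac{24M\delta_n}{\sqrt\lambda}\le\frac h2,
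\]
where the last inequality is again \eqref{size}. The step fails with probability at most $8e^{-x}$.

By induction, $|W_k|_*\le h_k$ for all $k\le K$, and $|W_{K+1}|_*^2\le(48M)^2(d+x_K)/(n_K\lambda_K)$. For a unit vector $u$, the variable $(S^\T u)^\T X$ is standard normal, so \eqref{sb} gives $\|S\|^2\le M^3$. The theorem follows from \eqref{conv}. \qed

\subsection{Proof of Theorem \ref{minimax}, parts 1 and 3}

\begin{lemma}\label{edge}
There are positive constants $\delta,c_0,c_1,h_*$ and $M'\ge2m$, depending only on $m,s,M$, with the following property. For every law in $\cP$, condition \eqref{sb} holds, and $\cF(h)$ is $(h,c_1/h)$-informative whenever $\tau\le h\le h_*$, both with $M'$ in place of $M$.
\end{lemma}

\begin{proof}
One of the values $p_1^\pm(z_1)$ is at least $1/M$, so $p\ge1/(2M)$ on a ball of fixed radius. Hence there is $c>0$ with $\P(|u^\T Z^\circ-y|\ge c)\ge c$ for all unit $u$ and real $y$. The same holds for $G$. For unit $v$ we have $v^\T X=v_1^\T Z+v_2^\T G$ with $\max(\|v_1\|,\|v_2\|)\ge1/(2M)$. Independence now gives \eqref{sb}.

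Let $W$ be a frame with $|W|_*\le h\le1/(2M)$. Since $(A,B)=W^\T J^{-1}$, we have $\|A\|\le M$ and $\|A^{-1}\|\le2M$. The density of $W^\T X$ is thus at most $M(2M)^m$. The support of an atom has volume $(2\delta)^mh/|\det F|$. So the variance bound in (F1) holds for all $\delta\le1$ if $c_0$ is small.

We turn to (F2). Write $Y=AZ^\circ+h\omega$, where $\omega\sim\cN(0,\Omega)$ is independent of $Z^\circ$ and
\[
I\preceq\Omega=I+h^{-2}(BB^\T+\tau^2AA^\T)\preceq(2+M^2)I .
\]
Let $p_Y$ be the density of $Y$. Differentiating the Gaussian kernel gives
\begin{equation}\label{stein}
\eta(g)=-\int g\,\nabla p_Y,\qquad
h\nabla p_Y(Az)=|\det A|^{-1}\,\E\bigl[\Omega^{-1}\omega\;p(z+hA^{-1}\omega)\bigr].
\end{equation}

Define the atom $g_j$ by rounding the map $y\mapsto O_j^\T(A^{-1}y-z_j)$ to the grid and taking $b\in\cB_h$ within $\delta h$ of $b_j$. If $Az$ lies in the support of $g_j$, the coordinates $(t,r)$ of $z$ from (E1) satisfy
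\[
\|t\|\le C\delta,\qquad |r-b_j(t)|\le C\delta h,
\]
with $C$ independent of $\delta$.

Let $\delta,h\to0$. The following limits are uniform over $\cP$, over $W$ and over these $z$. For $\omega$ in a bounded set, the point $z+hA^{-1}\omega$ tends to $z_j$. Because $s>1$, the gradients $\nabla b_j$ are equicontinuous. So the value of $(r-b_j(t))/h$ at that point is $\mu_j^\T\omega+o(1)$, where $\mu_j=A^{-\T}\nu_j$. The variance of $\mu_j^\T\omega$ is at least $M^{-2}$, and $p$ is bounded. Consequently
\[
p(z+hA^{-1}\omega)-p_j^-(z_j)-\Delta_j\mathbf 1\{\mu_j^\T\omega>0\}\to0\quad\text{in mean square}.
\]
By \eqref{stein}, on the support of $g_j$,
\[
h\nabla p_Y=\alpha_j\mu_j+o(1),\qquad
\alpha_j=\frac{\Delta_j}{|\det A|\,(2\pi\,\mu_j^\T\Omega\mu_j)^{1/2}} .
\]

The $|\alpha_j|$ are bounded away from zero, and $\smin(\mu_1,\dots,\mu_m)\ge M^{-2}$ by (E2). Consider the matrix whose $j$th column is the average of $h\nabla p_Y$ over the support of $g_j$. We can fix $\delta$ and $h_*$ so that its least singular value is bounded away from zero for $h\le h_*$. The vector $\eta(g_j)$ is this column multiplied by $-c_0h^{-3/2}$ and by the volume of the support, which is of order $h$. This proves (F2) with $\lambda=c_1/h$. Finally, $\sup\|f\|\le c_0\sqrt{m/h}\le M'/(h\sqrt\lambda)$ for large $M'$.
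\end{proof}

Fix $h_0\le h_*$ so that $c_1/h_0$ exceeds the constant of Theorem~\ref{rec} for $M'$. If $C_1(d/N+w_N)>h_0/2$, then either $d/N$ is bounded below or $N$ is bounded above. In both cases $\psi_N$ is bounded below, and the claim is trivial because the loss is at most $2m$. So assume the opposite. Then $K$ exists, and $N/d\ge2C_1/h_0$ is as large as we wish.

{\em Initialization.} We have $\log(|\mathcal W|\,|\cF(h_0)|)\le Cd$. Also $|W|_*\le M$ for all frames, and $\|f\|_n\le c_0\sqrt{m/h_0}$. By Theorem~\ref{vec} and a union bound, all the matrices compared in Section~\ref{sec:init} satisfy $|\hat\beta(f)|_*\le C\sqrt{d/N}$, except with probability $\varepsilon/4$.

Some $W\in\mathcal W$ has $|W|_*\le h_0$. For this frame and the function given by (F2), estimates (a)--(c) above yield \eqref{long}, with $M'$ for $M$, except with probability $\varepsilon/4$. The maximizing matrix then satisfies \eqref{long} too. Hence $|W_0|_*\le C\sqrt{d/N}\le h_0$ if $C_1$ is large.

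{\em Iteration.} Condition on $W_0$. Put $j=K-k$ and $x_k=\log(32(j+1)^2/\varepsilon)$, so that $8\sum_ke^{-x_k}\le\varepsilon/2$. Since $h_k\ge w_N$ and $w_N^{-(m-1)/s}=Nw_N$, the bound \eqref{entropy} gives $\log|\cF_k|\le CNw_N$. This also holds in part 3, where $Nw_N=\log N$. By \eqref{stop},
\[
n_kh_k^2\lambda_k=c_1n_kh_k\ge c_1\Bigl(\frac{2^j}{8(j+1)^2}\,C_1(d+Nw_N)-1\Bigr).
\]
So \eqref{size} holds for every $k$ when $C_1$ is large. By the maximality of $K$, we have $h_K\le2\tau+2C_1(d/N+w_N)$. Theorem~\ref{rec} now gives
\[
\|\hat\Pi-\Pi^*\|_F^2\le C\,dh_K/N\le C'\psi_N .
\]
The bound on the running time follows from Section~\ref{sec:select}, because $h_K\ge1/N$. \qed

\subsection{Proof of Theorem \ref{minimax}, part 2}

{\em The submodel.} Let $t$ be uniform on $[1,2]^{m-1}$, let $E$ be standard exponential, and let $G\sim\cN(0,I_{d'})$, all independent. For $\|b\|_{C^s}\le1$ and $\theta\in\R^{d'}$ with $\|\theta\|\le1$, put
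\begin{equation}\label{sub}
Z^\circ=(t,\ b(t)+E),\qquad X=\bigl(t,\ b(t)+E+\theta^\T G,\ G\bigr)+(\tau\zeta,0).
\end{equation}
The matrix $J$ is a shear, with $\|J\|,\|J^{-1}\|\le2$. The density of $Z^\circ$ is at most $1$. It jumps across the graph of $b$ and across the side faces of its support. Take one point on the graph, over the centre of the cube, and the centres of $m-1$ mutually orthogonal side faces at height $2$. This shows that the law belongs to $\cP$ for large $M$.

Multiplying each observation by an independent random sign gives $\E X=0$. The law stays in $\cP$ for large $M$, because $Z^\circ$ and $-Z^\circ$ have disjoint supports. This randomization cannot make estimation easier, so it is enough to treat \eqref{sub}. For the same reason, a lower bound for \eqref{sub} with $\tau=0$ holds for every $\tau$.

The target space is spanned by the first $m-1$ coordinate vectors and $(0,1,-\theta)$. Its projector $\Pi_\theta$ satisfies $\|\Pi_\theta-\Pi_{\theta'}\|\ge\|\theta-\theta'\|/2$.

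We follow Assouad's method. Let $\theta$ be uniform on $\{\pm\kappa\}^{d'}$, and let $b$ be independent of $\theta$, possibly random. Let $\mathrm{TV}_j$ be the total variation distance between the laws of the sample given $\theta_j=\kappa$ and given $\theta_j=-\kappa$. Suppose that
\begin{equation}\label{tv}
\frac1{d'}\sum_j\mathrm{TV}_j\le\frac12 .
\end{equation}
Then any estimate of $\theta$ has at least $d'/4$ wrong signs on average. It therefore has at least $d'/8$ wrong signs with probability at least $1/7$. Apply this to the vertex whose projector is nearest to $\widetilde\Pi$. With probability at least $1/7$,
\[
\|\widetilde\Pi-\Pi_\theta\|_F^2\ge d'\kappa^2/32 .
\]
Since $d'\ge d/(m+1)$, it suffices to verify \eqref{tv} with $d'\kappa^2$ of each of the orders $(d'/N)^2$, $d'\tau/N$ and $d'w_N/N$. With small constants, all three choices have $\|\theta\|\le1$.

\medskip\noindent
{\em The term $(d/N)^2$.} Take $b=0$, $\tau=0$ and $a=\|\theta\|=d'/(16N)$. Let $P_0$ be the law under which $t$, $G$ and the $m$th coordinate $y$ are independent, with $t$ and $G$ distributed as before and $y$ having density $(1+a)^{-1}\exp(-y_+-y_-/a)$. Under the law $P_\theta$ of \eqref{sub}, we have $y=E+\theta^\T G$ and $\E y_-\le\frac12\E(\theta^\T G)_-^2=a^2/4$. Therefore
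\[
\mathrm{KL}(P_\theta\|P_0)=\log(1+a)+(1+1/a)\,\E y_-\le2a .
\]
The mutual information between $\theta$ and the sample is thus at most $2Na$. The $\theta_j$ are independent, so their individual informations $I_j$ have sum at most $2Na=d'/8$. Pinsker's inequality gives $\mathrm{TV}_j^2\le2I_j$, and \eqref{tv} follows.

\medskip\noindent
{\em A bound through Fisher information.} Let $U\in\R^N$ collect the $m$th coordinates of the $N$ signals. Let $\bar p$ be its density given their other coordinates, averaged over $b$. In both remaining cases $\bar p$ is locally Lipschitz. Put
\[
V=\nabla\log\bar p(U),\qquad \cJ=\E\|V\|^2 .
\]
The sample consists of those other coordinates, the matrix $\bG$, and $U+\bG\theta$. For every $v\in\R^N$,
\[
\int\bigl(\sqrt{\bar p(u+v)}-\sqrt{\bar p(u)}\bigr)^2du\le\frac14\int\frac{(v^\T\nabla\bar p)^2}{\bar p}.
\]
Take $v=\bG(\theta-\theta')$ and average, using that $\bG$ is independent of the signals. The squared Hellinger distance between the sample laws at $\theta$ and $\theta'$ is at most $\cJ\|\theta-\theta'\|^2/4$. Hence $\mathrm{TV}_j\le\kappa\sqrt{\cJ}$, and \eqref{tv} holds when $\kappa^2\le1/(4\cJ)$. It remains to construct cases with $\cJ\le CN/\tau$ and with $\cJ\le CN/w_N$.

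\medskip\noindent
{\em The term $d\tau/N$.} Take $b=0$ and $0<\tau\le1$. Let $\phi$ be the $\cN(0,\tau^2)$ density and $g$ its convolution with the exponential density. Then $g'=\phi-g$ and
\[
g(y)\ge e^{-1}\int_0^\tau\phi(y-u)\,du\ge c\,\tau\phi(y)e^{-|y|/\tau}.
\]
So $\cJ=N\int(g')^2/g\le N\int\phi^2/g\le CN/\tau$.

\medskip\noindent
{\em The term $dw_N/N$.} Take $\tau=0$. For fixed $b$ the Fisher information is infinite, and we make it finite by randomizing the edge. Cut $[1,2]^{m-1}$ into $D=\ell^{m-1}$ equal cubes, where $\ell=\lceil N^{1/(s+m-1)}\rceil$. Let $\varphi_1,\dots,\varphi_D$ be rescaled translates of one smooth function with values in $[0,1]$. We choose $\varphi_j$ equal to $1$ on the $j$th cube and equal to $0$ outside the concentric cube of triple side. Put
\[
b=w\sum_ja_j\varphi_j,\qquad w=c\,\ell^{-s}.
\]
The $a_j$ are independent, with a fixed $C^1$ density $\chi$ supported on $[-1,1]$ and of finite Fisher information. The supports have bounded overlap, so $\|b\|_{C^s}\le1$ for small $c$.

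Given $t_1,\dots,t_N$, we have $\bar p(u)=e^{-\sum_iu_i}H(u)$, where
\[
H(u)=\E_b\Bigl[e^{\sum_ib(t_i)}\,\mathbf 1\{b(t_i)\le u_i\text{ for all }i\}\Bigr].
\]
The function $H$ is nondecreasing in each coordinate. It is Lipschitz, because each $b(t_i)$ is bounded and has a bounded density. Hence $V_i+1\ge0$ for all $i$. For each $i$, some $\varphi_j(t_i)$ equals $1$. Since all terms are nonnegative,
\begin{equation}\label{sign}
\|V\|^2\le N+\sum_i(V_i+1)^2\le N+\sum_j\Bigl(\sum_i\varphi_j(t_i)(V_i+1)\Bigr)^2 .
\end{equation}

Let $v_j=(\varphi_j(t_i))_{i\le N}$. Given the $t_i$, the vector $U$ is the sum of $wa_jv_j$ and a vector independent of $a_j$. Differentiating this convolution in the direction $v_j$ gives
\[
v_j^\T V=w^{-1}\,\E\bigl[(\chi'/\chi)(a_j)\mid U,t_1,\dots,t_N\bigr].
\]
So $\E(v_j^\T V)^2\le Cw^{-2}$. Also $\E\bigl(\sum_i\varphi_j(t_i)\bigr)^2\le C(N/D+N^2/D^2)$. Insert these bounds in \eqref{sign}. Since $D\asymp Nw_N$ and $w\asymp w_N$,
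\[
\cJ\le C\bigl(N+N^2/D+D/w^2\bigr)\le C'N/w_N .
\]
The largest of the three lower bounds is at least a constant multiple of $\psi_N$. \qed

\end{document}
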